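# SIZE AND ACCURACY OF SEMIDEFINITE RELAXATIONS FOR SEMI-ALGEBRAIC COMPACT PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of polynomials of degree at most $d$ over a fixed compact semi-algebraic set of dimension $\nu$, by arbitrary semidefinite relaxations whose feasible set does not depend on the objective. For $d\ge4$ and $\nu\ge34$, we prove that every such relaxation with uniform error $\varepsilon$ has size at least $c\,\varepsilon^{-(\nu-33)/16}$. Size $C\varepsilon^{-\nu/4}$ always suffices, with no regularity assumption. Thus, in this range, no such hierarchy converges faster than a power of its size, and the optimal size exponent grows linearly with the dimension. The condition on the degree is sharp, since polylogarithmic size suffices for $d\le3$ on polytopes. We obtain similar lower bounds, uniform in the dimension, for nonnegative quartic forms in at least 34 variables and for separable states of local dimension at least 42. Finally, for $d\ge4$ and $\nu\ge34$, the proportion of objectives that a relaxation fails to solve exactly is at least an inverse power of its size.

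*Key words and phrases.* Semi-algebraic programs · Semidefinite relaxations · Spectrahedral shadows · Positive semidefinite rank · Genericity

## 1. Introduction

Semidefinite programming is a standard tool for minimizing polynomials globally, and its cost is governed by the order of the matrices involved. We ask how large these matrices must be to reach a given accuracy when the relaxation can be chosen freely.

We work in the setting of Lee and Phạm [15]. Let $S\subset\mathbb R^n$ be a nonempty compact semi-algebraic set, and let $vec(x)\in\mathbb R^{n(d)}$ list the monomials of degree at most $d$. Each $u\in\mathbb R^{n(d)}$ defines a polynomial $f_u(x):=\langle u,vec(x)\rangle$ and a problem

$$\phi(u):=\min_{x\in S}f_u(x).\tag{1}$$

Suppose that $S$ has a regular Archimedean description. By the genericity theorem of [15] and a theorem of Nie [18], Lasserre's hierarchy [14] then solves (1) exactly at some finite order for almost every $u$. These results do not say how large the required programs are, or whether a different hierarchy could be much smaller.

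To make the question precise, let $\mathbb S^N_+$ be the cone of real positive semidefinite matrices of order $N$. A *spectrahedral shadow of size* $N$ is an affine image of an affine section of $\mathbb S^N_+$. When there are several matrix constraints, their orders are added. A *semidefinite relaxation* of (1) is a spectrahedral shadow $K\subset\mathbb R^{n(d)}$ containing $vec(S)$. Its value and its error are

$$\phi_K(u):=\inf_{y\in K}\langle u,y\rangle,\qquad \operatorname{err}(K):=\sup_{\|u\|\le1}\big(\phi(u)-\phi_K(u)\big).$$

Equivalently, $\operatorname{err}(K)$ is the Hausdorff distance between $K$ and the convex hull of $vec(S)$. We denote by $\mathcal N_d(S,\varepsilon)$ the least size of a relaxation with error at most $\varepsilon$.

Scheiderer showed that an exact relaxation exists when $\dim S\le1$ [21], and that none exists when $\dim S\ge2$ and $d$ is large [22]. Fawzi [8] proved a similar nonexistence theorem for separable states. However, the absence of an exact description need not make approximation expensive. The disc is not a projection of a polytope, yet Ben-Tal and Nemirovski [2] approximate it within $\varepsilon$ by a linear program of size $O(\log(1/\varepsilon))$. The theorems of [8, 22] leave open whether every compact convex semi-algebraic set has an equally efficient semidefinite approximation.

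Quantitative lower bounds are known in two other situations. One is that of a particular hierarchy. On the sphere, the sum-of-squares hierarchy has worst-case error of order $r^{-4}$ at level $r$ [3], and its average error also decays only polynomially [1]. The other is that of arbitrary relaxations with a growing number of variables. Lee, Raghavendra and Steurer [16], and recently Kothari and Lin [13], treat the Boolean cube, where size $2^n$ always gives an exact relaxation. Gharibian, Hecht and Rudolph [10] treat approximations of separable states in large dimension. We know of no earlier lower bound that holds for all semidefinite approximations of a fixed convex semi-algebraic set and grows like a power of $1/\varepsilon$.

First, we prove such a bound. If $d\ge4$ and $\nu:=\dim S\ge34$, then

$$c\,\varepsilon^{-(\nu-33)/16}\ \le\ \mathcal N_d(S,\varepsilon)\ \le\ C\,\varepsilon^{-\nu/4}\qquad(0<\varepsilon\le1),\tag{2}$$

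where $c,C>0$ depend only on $S$ and $d$ (Theorem 4.1). So the theorem of Ben-Tal and Nemirovski has no semidefinite analogue for general convex semi-algebraic sets. For $d\le3$ on a polytope, on the other hand, size $O(\log^\nu(2/\varepsilon))$ suffices.

Second, we give bounds with absolute constants for the cone of nonnegative quartic forms in $n\ge34$ variables and for separable states on $\mathbb C^n\otimes\mathbb C^n$ with $n\ge42$ (Theorem 5.1). By [3], the sum-of-squares hierarchy approximates the former with size $O(\varepsilon^{-(n-1)/4})$. Our bound shows that no other semidefinite approximation improves this exponent by more than a factor tending to 4 as $n\to\infty$.

Finally, we show that passing to generic objectives does not restore fast convergence. If $d\ge4$ and $\nu\ge34$, every relaxation of size $N$ is inexact for a proportion at least $cN^{-\kappa}$ of the objectives, where $\kappa$ is an absolute constant (Theorem 6.1).

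The lower bounds start from the factorization theorem of Gouveia, Parrilo and Thomas [11], and they end with Scheiderer's idea [22] of recognizing a lowest-order Taylor term as a sum of squares. The difficulty is that the factors of an approximate factorization may oscillate on very small scales. We remove the oscillations by composing a quartic form with inner products, a device familiar from communication complexity [23] and related to the pattern matrices of [16]. The new steps are an averaging that smooths *both* factors simultaneously, and an obstruction to smooth factorizations that does not depend on the order of the matrices.

**Remark 1.1.** (i) No symmetry, computability or bound on the coefficients of $K$ is assumed. It is essential that $K$ does not depend on $u$. The lower bounds do not cover relaxations that add the optimality conditions of $f_u$ as constraints, or branch-and-bound methods.

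(ii) We do not determine the exact exponent in (2), and we prove no lower bound for $2\le\nu\le33$.

Section 2 collects the tools. Section 3 proves the basic lower bound for factorizations. Sections 4, 5 and 6 treat the three groups of results just described.

## 2. Preliminaries

### 2.1. Semi-algebraic geometry

Let $S$ be a semi-algebraic set of dimension $\nu\ge1$. By cell decomposition [4], some coordinate projection of $S$ to $\mathbb R^\nu$ has nonempty interior, and $S$ is a $C^\infty$ manifold of dimension $\nu$ near one of its points. We also need the Yomdin–Gromov parametrization theorem (see [12, 19]).

**Theorem 2.1.** *A bounded semi-algebraic set of dimension $\nu\ge1$ is the union of the images of finitely many $C^4$ maps on $(-1,1)^\nu$ whose derivatives of order at most four are bounded.*

### 2.2. Sums of squares

The sums of squares of polynomials of degree at most two in $k$ variables form a closed cone (see [17]). The following quartic forms, due to Choi and Lam [7] and to Choi [6] respectively, are nonnegative and are not sums of squares:

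$$M_4(t):=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2+t_4^4-4t_1t_2t_3t_4,$$

$$M_6(v,w):=\sum_{i=1}^3v_i^2w_i^2+2\sum_{i=1}^3v_i^2w_{i+1}^2-\sum_{i\ne j}v_iw_iv_jw_j\qquad(w_4:=w_1).$$

### 2.3. Positive semidefinite factorizations

For symmetric matrices we put $\langle A,B\rangle:=\operatorname{tr}(AB)$. The trace, Frobenius and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Evaluating on an eigenbasis of $H$ shows that

$$-G\preceq H\preceq G\quad\Longrightarrow\quad\|H\|_1\le\operatorname{tr}G.\tag{3}$$

The next two lemmas are versions of known results from [11] and [5]. We include their short proofs.

**Lemma 2.1.** *Let $K$ be a nonempty spectrahedral shadow of size $N$. There is a map $B\colon K\to\mathbb S^{N+1}_+$ such that every affine function $\ell$ that is nonnegative on $K$ satisfies $\ell(y)=\langle A_\ell,B(y)\rangle$ on $K$ for some $A_\ell\in\mathbb S^{N+1}_+$.*

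*Proof.* Write $K=\pi(\mathbb S^N_+\cap\mathcal L)$. The range of an element of maximal rank in $\mathbb S^N_+\cap\mathcal L$ contains the ranges of all the others. Restricting to this range, we may assume that $\mathcal L$ contains a positive definite matrix. Semidefinite duality then gives $A\succeq0$ with $\ell(\pi(X))=\langle A,X\rangle+a$ on $\mathcal L$, where $a=\inf_K\ell\ge0$. Choose a preimage $X_y\in\mathbb S^N_+\cap\mathcal L$ of each $y\in K$, and take $B(y):=\operatorname{diag}(X_y,1)$ and $A_\ell:=\operatorname{diag}(A,a)$. □

**Lemma 2.2.** *Let $(A_i)$ and $(B_j)$ be finite families in $\mathbb S^N_+$ with $\langle A_i,B_j\rangle\le\Delta$ for all $i,j$. Without changing these inner products, we can arrange that $\operatorname{tr}A_i\le\Delta$ and $\operatorname{tr}B_j\le N$.*

*Proof.* Compress all the matrices to the range of $\sum_jB_j$. Let $G$ maximize the determinant on the convex hull of the $B_j$. Replace $A_i$ by $G^{1/2}A_iG^{1/2}$ and $B_j$ by $G^{-1/2}B_jG^{-1/2}$, so that $G=I$. Since $I$ is a convex combination of the $B_j$, we have $\operatorname{tr}A_i\le\Delta$. Differentiating the determinant at $I$ in the direction $B_j-I$ gives $\operatorname{tr}(B_j-I)\le0$. Pad with zeros to restore the order $N$. □

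## 3. Approximate factorizations of a quartic form

In this section $M$ is a fixed nonnegative quartic form in $k$ variables that is not a sum of squares. We begin by showing that $M(t-s)$ has no smooth approximate factorization, whatever the order of the matrices.

**Lemma 3.1.** *For every $C_0\ge1$ there is $\delta=\delta(M,C_0)\in(0,1)$ with the following property. There is no $N$ for which $C^4$ maps $X,Y\colon\mathbb R^k\to\mathbb S^N_+$ satisfy, for all $\|s\|,\|t\|\le\delta$,*

(a) *$\|\partial^\gamma X(s)\|_1\le C_0$ and $\|\partial^\gamma Y(t)\|_{op}\le C_0$ for $|\gamma|\le4$;*

(b) *$|\langle X(s),Y(t)\rangle-M(t-s)|\le C_0\delta^5$.*

*Proof.* Suppose that such maps exist for a small $\delta$. All implied constants below depend only on $M$ and $C_0$. Put $\theta:=\delta^{1/2}$, and for $\|t\|\le\delta$ write

$$Y(t)=Y(t)\big(Y(t)+\theta I\big)^{-1}Y(t)+Z(t),\qquad Z(t):=\theta\,Y(t)\big(Y(t)+\theta I\big)^{-1}.$$

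Then $0\preceq Z(t)\preceq Y(t)$ and $\|Z(t)\|_{op}\le\theta$.

We first use the smoothness of $X$ to discard $Z(t)$. Fix $t$, and let

$$g(\tau):=\langle X((1-\tau)t),Z(t)\rangle,\qquad0\le\tau\le1.$$

By (b) and (a),

$$0\le g(\tau)\le M(\tau t)+C_0\delta^5,\qquad g^{(4)}(\tau)=O(\theta\delta^4).$$

Hence the cubic Taylor polynomial of $g$ at $0$ is $O(\delta^5)$ on $[0,\delta^{1/4}]$. Its coefficient of $\tau^j$ is therefore $O(\delta^{5-j/4})$ for $0\le j\le3$. Taylor's formula gives

$$\langle X(0),Z(t)\rangle=g(1)=O(\delta^{17/4})+O(\theta\delta^4)=O(\delta^{17/4}).$$

Together with (b), this yields

$$\big\langle X(0),\,Y(t)(Y(t)+\theta I)^{-1}Y(t)\big\rangle=M(t)+O(\delta^{17/4}).\tag{4}$$

We now use the smoothness of $Y$. Since $\|Y(t)-Y(0)\|_{op}=O(\theta^2)$, we have

$$(1-O(\theta))\,(Y(0)+\theta I)\ \preceq\ Y(t)+\theta I\ \preceq\ (1+O(\theta))\,(Y(0)+\theta I).$$

So replacing $(Y(t)+\theta I)^{-1}$ by $(Y(0)+\theta I)^{-1}$ changes the left side of (4) by a factor $1+O(\theta)$. Thus the matrix

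$$V(t):=(Y(0)+\theta I)^{-1/2}\,Y(t)\,X(0)^{1/2}$$

satisfies $\|V(t)\|_F^2=M(t)+O(\delta^{17/4})$. In particular $\|V(t)\|_F=O(\delta^2)$.

As $\|X(0)^{1/2}\|_F^2\le C_0$, the third derivatives of $V$ have Frobenius norm $O(\theta^{-1/2})$. Let $V_2$ be the quadratic Taylor polynomial of $V$ at $0$. Then $\|V(t)-V_2(t)\|_F=O(\delta^{11/4})$ for $\|t\|\le\delta$, and so

$$\sup_{\|t\|\le1}\Big|\,\delta^{-4}\|V_2(\delta t)\|_F^2-M(t)\Big|=O(\delta^{1/4}).$$

The polynomial $\delta^{-4}\|V_2(\delta t)\|_F^2$ is a sum of squares of polynomials of degree at most two. Since $M$ lies at positive distance from the closed cone of such sums, this is impossible for small $\delta$. □

Smoothness will come from the next estimate. Equip the cubes $\mathcal U:=[-1,1]^{k\times m}$ and $\mathcal Y:=[-1,1]^m$ with their uniform probability measures.

**Lemma 3.2.** *For $\xi\in\mathbb R^k\setminus\{0\}$, the operator*

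$$T_\xi\colon L^2(\mathcal Y)\to L^2(\mathcal U),\qquad(T_\xi F)(a):=\mathbb E_y\big[F(y)e^{-i\langle\xi,ay\rangle}\big],$$

*and its transpose have norm at most $(2/\|\xi\|_\infty)^{m/2}$.*

*Proof.* The $m$ coordinates of $a^T\xi$ are independent, and each has density at most $1/(2\|\xi\|_\infty)$. Extend $F$ by zero and let $\widehat F(\omega):=\int F(y)e^{-i\langle\omega,y\rangle}dy$. Then $(T_\xi F)(a)=2^{-m}\widehat F(a^T\xi)$. By Plancherel's theorem,

$$\mathbb E_a|T_\xi F|^2\le4^{-m}(2\|\xi\|_\infty)^{-m}\int|\widehat F|^2=\Big(\frac{\pi}{2\|\xi\|_\infty}\Big)^m\,\mathbb E_y|F|^2.$$

An operator and its transpose have the same norm. □

All our lower bounds follow from the next theorem.

**Theorem 3.1.** *Let $M$ be a nonnegative quartic form in $k$ variables that is not a sum of squares. There is $c=c(M)>0$ such that the following holds for all $n\ge4k+18$ and $\varepsilon>0$. If maps $A\colon[-1,1]^{k\times n}\to\mathbb S^N_+$ and $B\colon[-1,1]^n\to\mathbb S^N_+$ satisfy*

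$$|\langle A(L),B(x)\rangle-M(Lx)|\le\varepsilon\qquad\text{for all }L\text{ and }x,$$

*then*

$$N\ge(c/\varepsilon)^{(n-4k-17)/16}.$$

*Proof.* Let $m:=\lfloor n/2\rfloor\ge2k+9$. If $n$ is odd, set the last coordinate of $x$ and the last column of $L$ to zero.

Let $\delta\in(0,1)$ be a number depending only on $M$, to be fixed at the end of Step 3. The constants $C$ in Steps 1–3 depend only on $M$, and not on $\delta$. Define $\lambda>0$ by

$$2\varepsilon\lambda^4=\delta^5.$$

We may assume $\lambda\ge1$, since otherwise the conclusion is trivial for $c\le\delta^5/2$.

*Step 1: normalization.* Partition both cubes into finitely many small boxes, and replace $A$ and $B$ on each box by their value at one of its points. By uniform continuity of $M(Lx)$, the error is then at most $2\varepsilon\le1$. By Lemma 2.2 we may assume

$$\operatorname{tr}A\le\Delta:=Cm^4,\qquad\operatorname{tr}B\le N,$$

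with $\Delta\ge1$. Write $L=(a,-b)$ and $x=(y,z)$, with $a,b\in\mathcal U$ and $y,z\in\mathcal Y$. In this notation,

$$|\langle A(a,b),B(y,z)\rangle-M(ay-bz)|\le2\varepsilon.\tag{5}$$

*Step 2: averaging both factors.* Fix $(a,z)$ and let $b,y$ be independent and uniform. Define matrix-valued measures on $\mathbb R^k$ by

$$\alpha(E):=\mathbb E_b\big[A(a,b)\mathbf 1_E(bz)\big],\qquad\beta(E):=\mathbb E_y\big[B(y,z)\mathbf 1_E(ay)\big].$$

Let $q$ and $p$ be the laws of $bz$ and $ay$.

For fixed $z$, the Fourier transform $\widehat\beta(\xi)$, as a function of $a$, is obtained by applying $T_\xi$ to the entries of $B(\cdot,z)$. For fixed $a$, the transform $\widehat\alpha(\xi)$, as a function of $z$, is obtained by applying the transpose of $T_\xi$ to the entries of $A(a,\cdot)$. The same holds for $\widehat p$ and $\widehat q$, with the constant function $1$. Hence Lemma 3.2 shows that

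$$H(\xi):=\frac{\|\widehat\alpha(\xi)\|_F}{\Delta}+\frac{\|\widehat\beta(\xi)\|_F}{N}+|\widehat p(\xi)|+|\widehat q(\xi)|$$

satisfies $\mathbb E_{a,z}H(\xi)\le4(2/\|\xi\|_\infty)^{m/2}$. Since $m/2-k-4\ge1/2$, we can integrate this bound and choose one pair $(a,z)$ for which

$$\int_{\|\xi\|_\infty\ge\lambda}\Big(\frac{\|\xi\|_\infty}{\lambda}\Big)^4H(\xi)\,d\xi\ \le\ C\lambda^k(2/\lambda)^{m/2}.\tag{6}$$

We keep this pair from now on.

By (6) and Fourier inversion, the four measures have $C^4$ densities, which we denote by the same letters. The matrices $\alpha(s)$ and $\beta(t)$ are positive semidefinite, with $\operatorname{tr}\alpha\le\Delta q$ and $\operatorname{tr}\beta\le Np$. Integrating (5) over the events $\{bz\in E,\ ay\in E'\}$ and using continuity gives

$$|\langle\alpha(s),\beta(t)\rangle-q(s)p(t)M(t-s)|\le2\varepsilon\,q(s)p(t)\qquad(s,t\in\mathbb R^k).$$

The densities $p$ and $q$ are even, and they are log-concave by Prékopa's theorem [20]. So they are maximal at $0$. Their second moments are at most $km/3$, so each puts mass at least $2/3$ on the ball of radius $\sqrt{km}$. Therefore

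$$p(0),\ q(0)\ \ge\ C^{-1}m^{-k/2}.\tag{7}$$

*Step 3: derivative bounds independent of $N$.* Rescale by setting

$$X(s):=\frac{N\lambda^4\alpha(s/\lambda)}{q(0)},\quad Y(t):=\frac{\beta(t/\lambda)}{Np(0)},\quad q_1(s):=\frac{q(s/\lambda)}{q(0)},\quad p_1(t):=\frac{p(t/\lambda)}{p(0)}.$$

Put $R:=N\Delta\lambda^4\ge N$. Then $\operatorname{tr}X\le R$, $\operatorname{tr}Y\le1$, $0\le p_1,q_1\le1$, and

$$|\langle X(s),Y(t)\rangle-q_1(s)p_1(t)M(t-s)|\le\delta^5\qquad(s,t\in\mathbb R^k).\tag{8}$$

Fix a real Schwartz function $\chi$ on $\mathbb R^k$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]^k$. For a bounded function $F$, write $F^\sharp:=F-\chi*F$. By (6), (7) and Fourier inversion, for $|\gamma|\le4$ we have everywhere

$$\|\partial^\gamma X^\sharp\|_F\le R\eta,\qquad\|\partial^\gamma Y^\sharp\|_F,\ |\partial^\gamma p_1^\sharp|,\ |\partial^\gamma q_1^\sharp|\le\eta,\tag{9}$$

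where $\eta:=Cm^{k/2}\lambda^k(2/\lambda)^{m/2}$.

We claim that $R\eta>1$. Suppose instead that $R\eta\le1$, so that also $N\eta\le1$. Let $\psi(t):=(1+\|t\|)^{-k-5}$ and define

$$\bar X:=\int\psi X,\qquad\bar Y:=\int\psi Y,\qquad W:=\bar Y+\eta I\succ0.$$

The function $\psi$ has a finite fourth moment, so (8) gives

$$\langle\bar X,\bar Y\rangle\le\iint\psi(s)\psi(t)\big(M(t-s)+1\big)\,ds\,dt\le C.$$

Consequently,

$$\langle\bar X,W\rangle\le C+CR\eta\le C,\qquad\|W\|_F\le\operatorname{tr}W\le C+N\eta\le C.\tag{10}$$

For $\|t\|\le1$ and $|\gamma|\le4$ we have $|\partial^\gamma\chi(t-t')|\le C\psi(t')$ for all $t'$. Since $X$ and $Y$ are positive semidefinite, it follows that on the unit ball

$$\pm\,\partial^\gamma(\chi*X)\preceq C\bar X,\qquad\pm\,\partial^\gamma(\chi*Y)\preceq C\bar Y.$$

Adding the remaining parts and using (9), we obtain

$$\pm\,\partial^\gamma Y\preceq CW,\qquad\pm\,\partial^\gamma X\preceq C\bar X+|\partial^\gamma X^\sharp|,$$

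where $|\cdot|$ is the matrix absolute value.

Now put $\widetilde X:=W^{1/2}XW^{1/2}$ and $\widetilde Y:=W^{-1/2}YW^{-1/2}$. These maps have the same inner products as $X$ and $Y$. On the unit ball, $\|\partial^\gamma\widetilde Y\|_{op}\le C$, and by (3), (9) and (10),

$$\|\partial^\gamma\widetilde X\|_1\le C\langle\bar X,W\rangle+\|\partial^\gamma X^\sharp\|_F\|W\|_F\le C.$$

Finally, (9) and $0\le p_1,q_1\le1$ show that $p_1$ and $q_1$ have gradients bounded by $C$. Both equal $1$ at the origin. Hence (8) gives

$$|\langle\widetilde X(s),\widetilde Y(t)\rangle-M(t-s)|\le C\delta^5\qquad(\|s\|,\|t\|\le\delta).$$

So $\widetilde X,\widetilde Y$ satisfy (a) and (b) of Lemma 3.1 with a constant $C_0$ depending only on $M$. Choosing $\delta:=\delta(M,C_0)$ gives a contradiction and proves the claim.

*Step 4: conclusion.* Put $\sigma:=m/2-k-4\ge1/2$. The inequality $R\eta>1$ gives

$$N\ \ge\ C^{-1}m^{-4-k/2}(\lambda/2)^\sigma\ =\ C^{-1}m^{-4-k/2}\Big(\frac{\delta^5}{32\varepsilon}\Big)^{\sigma/4}.$$

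Since $m=2\sigma+2k+8$, the prefactor is at least $c_1^{\sigma/4}$ for some $c_1=c_1(M)>0$. Thus $N\ge(c/\varepsilon)^{\sigma/4}$. We have $\sigma/4\ge(n-4k-17)/16$, which proves the theorem when $\varepsilon\le c$. For $\varepsilon>c$ it is trivial. □

## 4. The least size of a relaxation

For the upper bounds we need a local certificate for cubic polynomials. It is elementary, and similar in spirit to the local decompositions of Fefferman and Phong [9].

**Lemma 4.1.** *For each $\nu\ge1$ there is $\rho\in(0,1)$ such that every polynomial $g$ of degree at most three that is nonnegative on $[-1,1]^\nu$ can be written as*

$$g(h)=\mu\,(\nu\rho^2-\|h\|^2)+\sigma_0(h)+\sum_{i=1}^\nu\big[(\rho+h_i)\sigma_i^+(h)+(\rho-h_i)\sigma_i^-(h)\big],\tag{11}$$

*where $\mu\ge0$ and $\sigma_0,\sigma_i^\pm$ are sums of squares of affine functions.*

*Proof.* Assume $\rho\sqrt\nu\le1/2$. Let $\mu\ge0$ be the largest number for which $\tilde g:=g-\mu(\nu\rho^2-\|h\|^2)$ is nonnegative on the cube. Then $\tilde g$ has a zero $h^0$ with $\|h^0\|\le\rho\sqrt\nu$, for otherwise $\mu$ could be increased. As $h^0$ is an interior minimizer,

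$$\tilde g(h^0+e)=Q(e)+P(e),$$

with $Q$ a nonnegative quadratic form and $P$ a cubic form. Taking $\pm e$ with $\|e\|=1/2$ and using homogeneity, we get $|P(e)|\le2\|e\|Q(e)$ for all $e$.

Choose orthonormal coordinates $e'$ in which $Q=\sum a_i(e_i')^2$ with $a_1\ge\dots\ge a_\nu\ge0$. Write $P=\sum_{i\le j\le l}c_{ijl}e_i'e_j'e_l'$. We claim that $|c_{ijl}|\le C\sqrt{a_ia_j}$ with $C$ absolute. By adding $\tau\|e\|^2$ to $Q$ and letting $\tau\downarrow0$, it suffices to prove this when $a_\nu>0$.

Consider the box on which $|e_r'|\le a_r^{-1/2}$ for $r\in\{i,j,l\}$ and the other coordinates vanish. There $|P|\le6\sqrt3\,a_l^{-1/2}$. The coefficients of a cubic in at most three variables are bounded by a constant times its maximum modulus on the unit cube. Hence $|c_{ijl}|(a_ia_ja_l)^{-1/2}\le Ca_l^{-1/2}$, which is the claim.

Group the terms of $P$ according to $l$ and return to the original coordinates. This gives $P(e)=\sum_ie_iQ_i(e)$ for quadratic forms with $|Q_i|\le C_1Q$, where $C_1=C_1(\nu)\ge1$. With all forms evaluated at $h-h^0$,

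$$\tilde g(h)=\Big[(1-\nu\rho C_1)Q-\sum_ih_i^0Q_i\Big]+\frac12\sum_i\big[(\rho+h_i)(C_1Q+Q_i)+(\rho-h_i)(C_1Q-Q_i)\big].$$

Since $\sum_i|h_i^0|\le\nu\rho$, the first bracket is a nonnegative quadratic form for $\rho:=1/(2\nu C_1)$. This proves (11). □

We can now prove the estimates announced in (2).

**Theorem 4.1.** *Let $S$ be a compact semi-algebraic set of dimension $\nu\ge1$, and let $d\ge1$. There are constants $c,C>0$, depending only on $S$ and $d$, such that for all $\varepsilon\in(0,1]$:*

(i) *if $d\ge4$ and $\nu\ge34$, then $\mathcal N_d(S,\varepsilon)\ge c\,\varepsilon^{-(\nu-33)/16}$;*

(ii) *$\mathcal N_d(S,\varepsilon)\le C\varepsilon^{-\nu/4}$;*

(iii) *if $d\le3$ and $S$ is a polytope, then $\mathcal N_d(S,\varepsilon)\le C\log^\nu(2/\varepsilon)$.*

*Proof.* (i) By Section 2.1 there is an affine map $\Lambda\colon\mathbb R^n\to\mathbb R^\nu$ with $[-1,1]^\nu\subset\Lambda(S)$. For each $\zeta\in[-1,1]^\nu$ choose $x_\zeta\in S$ with $\Lambda(x_\zeta)=\zeta$. For $L\in[-1,1]^{4\times\nu}$, let $u_L$ be the coefficient vector of $M_4(L\Lambda(x))$. Then $\phi(u_L)\ge0$ and $\|u_L\|\le C$.

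Let $K$ be a relaxation of size $N$ with error at most $\varepsilon$. The function $\langle u_L,\cdot\rangle+C\varepsilon$ is nonnegative on $K$. Lemma 2.1 provides matrices in $\mathbb S^{N+1}_+$ with

$$\langle A(L),B(vec(x_\zeta))\rangle=M_4(L\zeta)+C\varepsilon.$$

Theorem 3.1 with $k=4$ gives $2N\ge N+1\ge(c/\varepsilon)^{(\nu-33)/16}$.

(ii) Let $\Phi$ range over the maps given by Theorem 2.1, and let $\rho$ be as in Lemma 4.1. Put $r_0:=\varepsilon^{1/4}$ and $r(a):=\min\{r_0,(1-|a|)/2\}$ for $|a|<1$.

Start at $a=0$ and repeat the step $a\mapsto a+\rho r(a)$ until $1-\varepsilon$ is reached. Each step either advances by $\rho r_0$ or multiplies $1-a$ by $1-\rho/2$. Adding the reflected points, we cover $[-1+\varepsilon,1-\varepsilon]$ by

$$J=O\big(1/r_0+\log(2/\varepsilon)\big)$$

intervals $[a-\rho r(a),a+\rho r(a)]$.

Let $j$ index the $O(J^\nu)$ choices of a map $\Phi$ and of centers $a_1,\dots,a_\nu$. Define

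$$v_j(h):=vec\big(\Phi(a_1+r(a_1)h_1,\dots,a_\nu+r(a_\nu)h_\nu)\big),\qquad h\in[-1,1]^\nu,$$

and let $T_j$ be the cubic Taylor polynomial of $v_j$ at $0$. The maps $vec\circ\Phi$ have bounded derivatives up to order four. So there is a constant $C_2$ such that:

- $\|v_j-T_j\|\le C_2\varepsilon$ on $[-1,1]^\nu$;
- every point of $vec(S)$ lies within $C_2\varepsilon$ of some $T_j(h)$ with $h\in[-\rho,\rho]^\nu$.

Let $\mathcal C$ be the cone of linear functionals $\ell$ on polynomials of degree at most three that are nonnegative on all expressions (11) and satisfy $|\ell(h^\gamma)|\le\ell(1)$ for $|\gamma|\le3$. It is defined by a linear matrix inequality whose order depends only on $\nu$. It contains the evaluations at points of $[-\rho,\rho]^\nu$. Applying functionals coordinatewise, set

$$K:=\Big\{\sum_j\ell_j(T_j)+w\ \Big|\ \ell_j\in\mathcal C,\ \sum_j\ell_j(1)=1,\ \|w\|_\infty\le C_2\varepsilon\Big\}.$$

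Then $K$ is a spectrahedral shadow of size $O(J^\nu)$ containing $vec(S)$.

If $\|u\|\le1$, the cubic $\langle u,T_j\rangle-\phi(u)+C_2\varepsilon$ is nonnegative on $[-1,1]^\nu$. By Lemma 4.1,

$$\langle u,\ell_j(T_j)\rangle\ge(\phi(u)-C_2\varepsilon)\,\ell_j(1).$$

Summing over $j$ gives $\operatorname{err}(K)=O(\varepsilon)$. Since $J=O(\varepsilon^{-1/4})$, statement (ii) follows after dividing $\varepsilon$ by a constant.

(iii) Triangulate $S$. Every point of a simplex has a relative neighborhood in that simplex which is a parallelepiped. By compactness, $S$ is a finite union of affine images of $[-1,1]^\nu$. Use these affine maps as the maps $\Phi$ in (ii). Since $d\le3$, we now have $v_j=T_j$, so we may take $r_0:=1$. Then $J=O(\log(2/\varepsilon))$. □

## 5. Nonnegative forms and separable states

The constant in Theorem 3.1 does not depend on $n$, so the dimension and the accuracy may vary together. Let $\mathcal P_{n,4}$ be the cone of nonnegative quartic forms on $\mathbb R^n$. Let $\operatorname{Sep}_n$ be the convex hull of the matrices $vv^*\otimes ww^*$, where $v,w\in\mathbb C^n$ are unit vectors.

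**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold for every $\varepsilon>0$.*

(i) *Let $n\ge34$. Suppose that a spectrahedral shadow $K\subset\mathcal P_{n,4}$ of size $N$ contains $f+\varepsilon\|x\|^4$ for every quartic form $f$ with $0\le f\le1$ on the unit sphere. Then*
$$N\ge\Big(\frac{c}{n^4\varepsilon}\Big)^{(n-33)/16}.$$

(ii) *Let $n\ge42$. Suppose that a spectrahedral shadow $K$ of size $N$ in the space of Hermitian matrices contains $\operatorname{Sep}_n$ and lies within trace-norm distance $\varepsilon$ of it. Then*
$$N\ge\Big(\frac{c}{n^4\varepsilon}\Big)^{(n-41)/16}.$$

*Proof.* (i) For $L\in[-1,1]^{4\times n}$ we have $\|L\|_{op}^2\le4n$. Hence $M_4(Lx)/(Cn^2)+\varepsilon\|x\|^4$ belongs to $K$ for an absolute constant $C$. Evaluation at $x$ is a linear function that is nonnegative on $K$. Lemma 2.1 therefore gives a positive semidefinite factorization of order $N+1$ of

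$$M_4(Lx)+Cn^2\varepsilon\|x\|^4.$$

On $[-1,1]^n$ the second term is at most $Cn^4\varepsilon$. Apply Theorem 3.1 with $k=4$, and decrease $c$ to pass from $N+1$ to $N$.

(ii) Let $G$ be the real symmetric matrix on $\mathbb C^3\otimes\mathbb C^3$ with

$$(v\otimes w)^*G(v\otimes w)=\sum_i|v_iw_i|^2+2\sum_i|v_iw_{i+1}|^2-\sum_{i\ne j}\overline{v_iw_i}\,v_jw_j.$$

This expression equals $M_6(v,w)$ for real vectors. For complex vectors it is at least the value of $M_6$ at the vectors of moduli, so it is nonnegative.

Split $L\in[-1,1]^{6\times n}$ into two $3\times n$ blocks $L_1,L_2$, and put $G_L:=(L_1\otimes L_2)^TG(L_1\otimes L_2)$. Then $\langle G_L,\cdot\rangle\ge0$ on $\operatorname{Sep}_n$ and $\|G_L\|_{op}\le Cn^2$. Thus $\langle G_L,\cdot\rangle+Cn^2\varepsilon\ge0$ on $K$.

Apply Lemma 2.1 at the states $xx^T\otimes xx^T/\|x\|^4$, for $x\in[-1,1]^n\setminus\{0\}$, and multiply the corresponding factors by $\|x\|^4$. Use the zero matrix at $x=0$. We obtain a factorization of $M_6(Lx)+Cn^2\varepsilon\|x\|^4$, and conclude as in (i) with $k=6$. □

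**Remark 5.1.** For large $n$ and all $\varepsilon\le n^{-5}$, both bounds are at least $\varepsilon^{-c'n}$ with $c'>0$ absolute. In particular, accuracy $n^{-5}$ already requires size $\exp(\Omega(n\log n))$.

## 6. Lower bounds for generic objective functions

The objectives used so far are highly degenerate, and they form a set of measure zero. Nevertheless, every relaxation fails on an open set of objectives whose volume is only polynomially small. For the sum-of-squares hierarchy on the sphere, a result of this type was obtained in [1] by thickening a family of hard instances of bounded codimension. We follow the same plan, with hard instances that now depend on the relaxation.

**Theorem 6.1.** *There is an absolute constant $\kappa$ with the following property. Let $S$ be a compact semi-algebraic set of dimension $\nu\ge34$, let $d\ge4$, and let $u$ be uniformly distributed in the unit ball of $\mathbb R^{n(d)}$. Then there is $c=c(S,d)>0$ such that every semidefinite relaxation $K$ of size $N$ satisfies:*

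(i) *$\mathbb P\big(\phi(u)-\phi_K(u)>cN^{-80}\big)\ge cN^{-\kappa}$;*

(ii) *$\mathbb E\big[\phi(u)-\phi_K(u)\big]\ge c^2N^{-\kappa-80}$.*

*Proof.* Statement (ii) follows from (i). The function $\phi-\phi_K$ is lower semicontinuous and positively homogeneous. It therefore suffices to prove the volume estimate in some fixed bounded set of parameters. An affine change of the variable $x$ acts linearly on $u$ and only affects the constants.

We may thus assume that $0\in S$, that $x=(y,z,w)\in\mathbb R^{34}\times\mathbb R^{\nu-34}\times\mathbb R^{n-\nu}$, and that near $0$ the set $S$ is a smooth graph $w=\Gamma(y,z)$ with $\Gamma=O(\|(y,z)\|^2)$. Split the parameter as $u=(P,v)$, so that

$$f_u(x)=P(y)+f_v(x).$$

Here $P$ collects the monomials of degree at most four in $y$ alone. Let $\bar u=(\bar P,\bar v)$ correspond to $\|y\|^4+\|z\|^2+\|w\|^4$.

At $v=\bar v$ we have $f_v(y,z,\Gamma(y,z))=\|z\|^2+O(\|(y,z)\|^8)$. So for $v$ near $\bar v$ and $\|y\|\le r_1$, with $r_1$ small, this function is strictly convex in $z$ on a fixed small ball. By the implicit function theorem, its minimizer on that ball depends smoothly on $(v,y)$. Let $x_v(y)\in S$ be the corresponding point, and let $T_v$ be the Taylor polynomial of degree four at $0$ of $y\mapsto f_v(x_v(y))$. Then $T_v$ is continuous in $v$, $T_{\bar v}=0$, and

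$$|f_v(x_v(y))-T_v(y)|\le C_1\|y\|^5.$$

Decrease $r_1$ so that $C_1r_1\le1/2$, and let $U$ be the resulting neighborhood of $0$ in $S$. For all $u$ near $\bar u$, the polynomial $f_u$ is positive on $S\setminus U$.

Fix a small ball $\mathcal V$ around $\bar v$ and a small $\mu>0$. For $v\in\mathcal V$, $L\in[-1,1]^{4\times34}$ and small $r>0$, put

$$P_{v,L}(y):=-T_v(y)+(\|y\|^2-r^2)^2+\mu M_4(Ly).$$

Consider any $u=(P,v)$ with $\|P-P_{v,L}\|\le r^5$. It is near $\bar u$, so $f_u>0$ on $S\setminus U$. On $U$ we have

$$f_u\ge(\|y\|^2-r^2)^2-C_1\|y\|^5-O(r^5)\ge-O(r^5),$$

because $(\|y\|^2-r^2)^2\ge\frac9{16}\|y\|^4\ge C_1\|y\|^5$ for $2r\le\|y\|\le r_1$. Hence

$$\phi(u)\ge-O(r^5),\qquad f_u(x_v(y))=\mu M_4(Ly)+O(r^5)\quad\text{for }\|y\|=r.\tag{12}$$

Fix $v\in\mathcal V$. Suppose that for every $L$, some such $u$ satisfies $\phi(u)-\phi_K(u)\le r^5$. By (12) and Lemma 2.1, there are matrices in $\mathbb S^{N+1}_+$ with

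$$\langle A(L),B(y)\rangle=\mu M_4(Ly)+O(r^5)\qquad(\|y\|=r).$$

For $\zeta\in[-1,1]^{34}\setminus\{0\}$ set $B'(\zeta):=\mu^{-1}r^{-4}\|\zeta\|^4B(r\zeta/\|\zeta\|)$, and set $B'(0):=0$. Then $\langle A(L),B'(\zeta)\rangle=M_4(L\zeta)+O(r)$. Theorem 3.1 gives $N+1\ge(c_1/r)^{1/16}$ with $c_1=c_1(S,d)>0$. This is false for $r:=c_2N^{-16}$ if $c_2$ is small enough.

With this $r$, for each $v\in\mathcal V$ there is therefore an $L$ such that $\phi-\phi_K>r^5$ on the whole ball $\{(P,v):\|P-P_{v,L}\|\le r^5\}$. This ball has dimension $D:=\binom{38}{4}$. By Fubini's theorem, the open set $\{\phi-\phi_K>r^5\}$ meets a fixed bounded set in volume at least $c\,r^{5D}$. This proves (i) with $\kappa:=80D$. □

## References

[1] L. Baldi, K. Kozhasov, and L. Slot, *Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations,* arXiv:2612.39852.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone,* Math. Oper. Res., **26** (2001), 193–205.

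[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations,* arXiv:2610.24638.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry,* Springer, 1998.

[5] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity,* Math. Program., **153** (2015), 179–199.

[6] M.-D. Choi, *Positive semidefinite biquadratic forms,* Linear Algebra Appl., **12** (1975), 95–100.

[7] M.-D. Choi and T.-Y. Lam, *Extremal positive semidefinite forms,* Math. Ann., **231** (1977), 1–18.

[8] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$,* Comm. Math. Phys., **386** (2021), 1319–1335.

[9] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators,* Proc. Nat. Acad. Sci. U.S.A., **75** (1978), 4673–4674.

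[10] S. Gharibian, C. Hecht, and D. Rudolph, *Semidefinite extension complexity of the separable set, with applications to approximate disentanglers,* arXiv:2609.09033.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations,* Math. Oper. Res., **38** (2013), 248–264.

[12] M. Gromov, *Entropy, homology and semialgebraic geometry,* Astérisque, **145–146** (1987), 225–240.

[13] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs,* arXiv:2612.02300.

[14] J. B. Lasserre, *Global optimization with polynomials and the problem of moments,* SIAM J. Optim., **11** (2001), 796–817.

[15] G. M. Lee and T. S. Phạm, *Stability and genericity for semi-algebraic compact programs,* J. Optim. Theory Appl., **169** (2016), 473–495.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations,* Proc. 47th ACM STOC (2015), 567–576.

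[17] M. Marshall, *Positive polynomials and sums of squares,* American Mathematical Society, 2008.

[18] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy,* Math. Program., **146** (2014), 97–121.

[19] J. Pila and A. J. Wilkie, *The rational points of a definable set,* Duke Math. J., **133** (2006), 591–616.

[20] A. Prékopa, *On logarithmic concave measures and functions,* Acta Sci. Math. (Szeged), **34** (1973), 335–343.

[21] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves,* SIAM J. Appl. Algebra Geom., **2** (2018), 1–25.

[22] C. Scheiderer, *Spectrahedral shadows,* SIAM J. Appl. Algebra Geom., **2** (2018), 26–44.

[23] Y. Shi and Y. Zhu, *Quantum communication complexity of block-composed functions,* Quantum Inf. Comput., **9** (2009), 444–460.
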